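# Branch Number and Voltage Resolution Set the Maximal Steady-State Capacity of Passive Dendrites

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive dendrites sum their inputs non-linearly, which lets a neuron compute linearly non-separable functions. Theories of this effect usually divide the tree into independent sub-units, although a cable has no such division. We determine, up to logarithmic factors, the maximal capacity of the steady-state cable equation itself. A neuron has $B$ unbranched sections and $n$ input axons. Each axon makes any number of conductance-based synapses, and the somatic voltage must clear the threshold by a fraction $\gamma$ of the driving force. Let $M=\min(B,\gamma^{-2})^{3/4}\gamma^{-1/2}$. First, we prove that such a neuron can classify arbitrarily at most $nM$ patterns, with or without inhibition. This bound holds up to a factor polylogarithmic in $n$, $B$, $1/\gamma$, the electrotonic size and the largest allowed conductance. Second, we prove that a star-shaped neuron with excitatory synapses attains the order $nM$ when $\gamma$ is small and $n\ge M$. Third, we drop the margin requirement and consider patterns with a fixed number of active inputs. One unbranched dendrite with excitatory synapses, however short, then computes every Boolean function. With polynomially many synaptic sites, it reproduces the function of any passive tree and of any two-stage neuron with spiking sub-units.

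## Author Summary

A neuron with dendrites is often pictured as a small network with one hidden unit per branch. We ask what the equations of a passive dendrite say about the size of this network when the inputs are sustained. The answer depends on how finely the soma reads its voltage. Given enough inputs, and ignoring logarithmic factors, the capacity of one dendrite doubles whenever the smallest usable voltage difference is divided by four. Adding branches raises the attainable capacity less than proportionally, until a ceiling set by the voltage resolution is reached. If resolution is unlimited and the number of active inputs is constant, one dendrite can do the work of any passive tree.

## Introduction

An open synapse lowers the driving force available to its neighbours, so even a passive dendrite integrates non-linearly [1,2]. Cazé, Humphries and Gutkin [3] showed that this is a computational resource. They counted the Boolean functions of up to six inputs that a neuron with one saturating sub-unit can compute, and proved that enough such sub-units yield every positive Boolean function (see also [4]). Their aim was to establish non-linear computation as a general property of dendrites, including compact ones. Their proofs assume independent sub-units, and they treated electrically coupled dendrites by simulating problems with four inputs.

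The same assumption underlies the main analytical studies of dendritic capacity, which take the number of sub-units as given [5,6]. This number has been estimated from transfer resistances, and can be much smaller than the number of branches [7,8]. Other studies train biophysical or branched models numerically [9,10,11], analyse gain control in passive trees [12], or show in schematic examples that apparent capacity depends on the scale of observation [13]. We know of no earlier capacity bound for the cable equation that is tight in both branch number and voltage resolution.

We therefore ask three questions about the steady-state cable equation: (1) how many patterns can a passive tree classify with a given margin; (2) which morphology reaches this limit; and (3) are separate branches needed at all when no margin is imposed?

Propositions 1 and 2 answer the first two questions with bounds that match up to logarithmic factors when there are enough axons. Propositions 3 and 4 answer the third for patterns with a fixed number of active inputs.

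Several of our tools come from elsewhere. The upper bound uses a sum over dendritic paths [14], Maurey's sampling argument and its stratified form [15,16], sampling by sensitivity [17], and well-conditioned Richardson extrapolation [18]. The lower bound uses a matrix of Kashin's type [19]. The universality proof adapts the commutator method of Barrington and of Ben-Or and Cleve [20,21]. Its closest precedent is the approximation of arithmetic formulas by products of $2\times2$ matrices [22]. Our matrices must in addition arise from positive conductances on a fixed leaky cable.

### Modelling a passive neuron without sub-units

A *morphology* is a tree $\mathcal T$ of $B$ unbranched sections, rooted at the soma $o$, together with a finite non-zero measure $\lambda$ giving the leak conductance. We measure length by axial resistance, so arbitrary diameters and tapers are included. The somatic leak is an atom of $\lambda$ at $o$.

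Axon $i$ makes finitely many point synapses, whose conductances form a non-negative measure $\mu_i$ on $\mathcal T$. It has a fixed reversal potential $E_i\in[-1,1]$. Rest is $0$, and an excitatory axon has $E_i=1$. A pattern $x\in\{0,1\}^n$ produces the voltage $V$ that solves

$$-V''+(\lambda+g)V=j,\qquad g=\sum_i x_i\mu_i,\qquad j=\sum_i x_iE_i\mu_i,\tag{1}$$

with sealed ends, and with continuity and current conservation at branch points. We write $v(x)=V(o)$.

The neuron fires when $v(x)\ge\Theta$. It computes a labelling of a set of patterns *with margin* $\gamma\in(0,1]$ if $v\ge\Theta+\gamma$ on the patterns labelled 1 and $v\le\Theta-\gamma$ on those labelled 0.

We require $\mu_i(\mathcal T)\le W\lambda(\mathcal T)$ for every axon. The *capacity* $\mathrm{Cap}(\gamma)$ is the largest size of a set of patterns on which every labelling can be computed with margin $\gamma$, by choosing the $\mu_i$ and $\Theta$. This is a form of the fat-shattering dimension [23]. An isopotential cell is a linear classifier, so its capacity is at most $n+1$.

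Let $R$ be the total leak conductance times the total axial resistance, a dimensionless measure of electrotonic size. Put

$$M=\min(B,\gamma^{-2})^{3/4}\,\gamma^{-1/2},\qquad N=\frac{nB(R+2)(W+2)}{\gamma}.$$

## Results

### The capacity of a passive tree is bounded by its branch number and voltage resolution

The model has no limit on the number of synapses, so counting parameters gives no bound. The following result holds for every morphology.

*Proposition 1.* There is an absolute constant $C$ such that, for every morphology with $B$ sections and all reversal potentials in $[-1,1]$,

$$\mathrm{Cap}(\gamma)\le C\,nM\ln^7N.$$

Moreover, on any set of $P\ge CnM\ln^7N$ patterns, at most a fraction $2^{-P/4}$ of the labellings can be computed with margin $\gamma$.

*Proof.* By Lemma 8 (Materials and Methods), every choice of synapses has a random description of $O(nM\ln^7N)$ bits, from which each $v(x)$ is recovered within $\gamma/2$ with probability at least $9/10$. We may assume $|\Theta|\le2$, and we append $\Theta$ to precision $\gamma/4$. Let $b_0$ be the total number of bits.

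If a labelling is computed with margin $\gamma$, then some outcome of the description predicts all but $P/10$ of its labels. A Hamming ball of radius $P/10$ has at most $2^{P/2}$ elements. Hence at most $2^{b_0+P/2}$ labellings are computable, and both claims follow by taking $P\ge4b_0$. ∎

The exponents have a simple origin. Attenuation along a section is a convex function of position, so about $m$ well-chosen contacts reproduce an axon's effect on that section with relative error $m^{-2}$. If the axon spreads its effect over $B$ sections, independent errors average to $m^{-2}B^{-1/2}$. Setting this equal to $\gamma$ gives $Bm=B^{3/4}\gamma^{-1/2}$ contacts. The work in the proof is to justify this when synapses are strong and sections interact.

### A stellate neuron with excitatory synapses attains the bound

A *stellate* morphology consists of $B$ identical uniform dendrites of electrotonic length $L$, attached to a soma of leak $\sigma\le\sigma_0B$. We use units in which axial resistance and leak per unit length are both 1. This is the shape used in [3] to model the cerebellar stellate cell.

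*Proposition 2.* Fix $L>0$ and $\sigma_0\ge0$. There are $c,\gamma_0>0$ such that every stellate neuron with $n\ge2$ excitatory axons, $W\ge2$ and $\gamma\le\gamma_0$ has

$$\mathrm{Cap}(\gamma)\ge c\,n\min(n,M).$$

Patterns with two active axons and the threshold $\Theta=1/2$ suffice.

*Proof.* By Lemma 11, for every integer $1\le D\le B$ and even $m\ge2$, some set of at least $c'n\min(n,Dm)$ such patterns can be labelled arbitrarily with margin $c_1/(m^2\sqrt D)$. Take $\gamma_0=c_1/4$ and $D=\min(B,\lfloor(c_1/4\gamma)^2\rfloor)$. Let $m$ be the largest even integer with $m^2\sqrt D\le c_1/\gamma$. Then $m\ge2$, and $Dm$ is at least a constant times $D^{3/4}\gamma^{-1/2}$, hence at least a constant times $M$. ∎

For fixed $L$, $\sigma_0$ and $W\ge2$, small $\gamma$ and $n\ge M$, the capacity of a stellate neuron is therefore as follows, up to factors polylogarithmic in $nB/\gamma$.

| Number of dendrites | Capacity |
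|---|---|
| $B=1$ | $n\,\gamma^{-1/2}$ |
| $1\le B\le\gamma^{-2}$ | $n\,B^{3/4}\gamma^{-1/2}$ |
| $B\ge\gamma^{-2}$ | $n\,\gamma^{-2}$ |

By Proposition 1, neither inhibition nor any other arrangement of $B$ sections improves on these values by more than a factor $O(\ln^7N)$.

### Without a margin, one unbranched dendrite is universal at constant activity

The capacity of one dendrite grows without bound as $n$ and $1/\gamma$ increase. We next ask which functions it computes when any positive margin is accepted.

Let $X_K$ be the set of patterns with exactly $K$ active axons, where $1\le K\le n$. The biophysical tests of [3] used $X_2$ with $n=4$. Any Boolean function can be placed on such a set by giving each variable an ON axon and an OFF axon. Some restriction is needed, because excitation can only raise $v$.

An *arithmetic formula* is a binary tree of additions and multiplications whose leaves are input bits or real constants.

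*Proposition 3.* Consider one uniform dendrite of any length $L>0$, with any somatic leak $\sigma\ge0$ and only excitatory axons. Let $F$ be an arithmetic formula of depth $d$. There are $5\cdot4^d$ sites, a constant $v_0$ and, for each small $\varepsilon>0$, synapses at these sites such that

$$v(x)=v_0+\varepsilon F(x)+o(\varepsilon)\qquad\text{for all }x\in X_K.$$

The total synaptic conductance can be arbitrarily small. In particular, this dendrite can compute every Boolean function on $X_K$ with some positive margin.

*Proof.* Let $(a_1,a_2,a_3)$ be the second row of the matrix that carries $(V,V',1)^{\mathsf T}$ from the soma to the tip. The boundary conditions $V'(0)=\sigma v$ and $V'(L)=0$ give

$$v=-\frac{a_3}{a_1+\sigma a_2}.$$

By Lemmas 12 and 13, for any real $\alpha$ we can make this matrix equal to $U(\mathrm{Id}+\varepsilon\alpha F(x)e_{13}+o(\varepsilon))$. Here $e_{13}$ is a matrix unit and $U$ is the transfer matrix of a fixed, arbitrarily weak background conductance. The entries $a_1,a_2$ of $U$ are positive. To first order, the perturbation changes only $a_3$, by $\varepsilon\alpha F(x)a_1$. Take $\alpha=-(a_1+\sigma a_2)/a_1$.

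For the last claim, every Boolean function $f$ is a polynomial on $X_K$, so we can take $F=f-1/2$ and $\Theta=v_0$. ∎

The construction is efficient for the neuron models with which one would compare it.

*Proposition 4.* On $X_K$, the dendrite of Proposition 3 computes, with some positive margin:

1. the function of any passive neuron (1) with $B$ sections and $S$ synapses, excitatory or inhibitory, using $(B+S+1)^{O(1)}$ sites;
2. the function of any two-stage neuron with $m$ spiking or saturating sub-units as defined in [3], even with weights of both signs, using $(n+m)^{O(1)}$ sites.

*Proof.* By Lemma 14, these functions are the signs of formulas of logarithmic depth. Apply Proposition 3. ∎

## Discussion

### The effective number of sub-units depends on the read-out

If one counts a sub-unit for every $n$ patterns of capacity, a passive tree has at most about $M$ sub-units, and a stellate tree with enough axons has about that many. This number is not fixed by anatomy. Up to constants and logarithms, each dendrite of the star supplies $B^{-1/4}\gamma^{-1/2}$ sub-units when $B\le\gamma^{-2}$. The rule of one sub-unit per branch is recovered when $B$ is of order $\gamma^{-2}$, and further branches add nothing.

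The construction of Proposition 2 relies on multiple contacts from one axon. Such contacts have been shown to help through differences in temporal filtering [24]. Here they help with sustained inputs, through their interaction with the contacts of other axons. The stored object is an arbitrary table of accepted feature pairs, which is a binding problem of the kind that motivated [3].

### Independence is unnecessary, but precision has a cost

Propositions 3 and 4 support the thesis of [3] in a strong form. At constant activity, arbitrarily weak synapses on an arbitrarily short cable suffice for any Boolean function. These propositions give no useful margin, and Proposition 1 shows that in general none is available. One dendrite that realizes every labelling of $P$ patterns needs a resolution of order $(n/P)^2$ or finer, up to logarithmic factors.

### Limits of the analysis

We treated steady states and voltage-independent conductances. Input timing and active channels are outside the model. The upper bound applies to every set of patterns, but the matching lower bound uses particular sparse patterns and the stellate shape. We have not determined the capacity of every individual morphology, or the capacity for dense random patterns. Constants and logarithms are not optimized, so our results are scaling laws and give no numerical estimate for a particular cell.

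## Materials and Methods

### Electrical facts

In the proof of the upper bound we rescale conductances and resistances so that $\lambda(\mathcal T)=1$. The total length is then $R$, and $\mu_i(\mathcal T)\le W$. Sections are oriented away from the soma. Each synapse is assigned to one section containing it, and $\mu_{ib}$ is the part of $\mu_i$ assigned to section $b$. The letter $C$ denotes absolute constants.

Let $G_g(s,t)$ be the voltage at $t$ when a unit current is injected at $s$ and all reversal potentials are set to zero. This Green function is symmetric, positive and non-increasing in $g$. Write $p=p_g=G_g(o,\cdot)$.

**Lemma 1.**

(a) We have $\int G(s,\cdot)\,d(\lambda+g)=1$, and $G(s,\cdot)$ is 1-Lipschitz with its maximum at $s$. On each section, $p$ is non-increasing and $p''=p(\lambda+g)$.

(b) If $s$ lies in a connected set $I$ of length $|I|$, then $G(s,s)\le|I|+1/(\lambda+g)(I)$. In particular $G\le R+1$.

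(c) We have $V(y)=\int G(y,\cdot)\,dj$, so $|V|\le1$ and $|V'|\le nW$.

(d) If replacing the $\mu_i$ by $\tilde\mu_i$ changes $V$ to $\tilde V$, then

$$\tilde V(y)-V(y)=\sum_ix_i\int G_g(y,\cdot)(E_i-\tilde V)\,d(\tilde\mu_i-\mu_i).\tag{2}$$

The leak can be included as an always active axon with reversal potential 0.

(e) If $s$ is on the path from $o$ to $t$, then $G(o,t)=G(o,s)G(s,t)/G(s,s)$.

**Proof.** All injected current leaves through the membrane. Moving away from $s$, the slope of $G(s,\cdot)$ at a point is minus the current that leaves beyond that point. This gives (a). Integrating $G(s,\cdot)\ge G(s,s)-|I|$ over $I$ gives (b). Part (c) follows from superposition and (a). For (d), subtract the two cable equations and apply $G_g$. For (e), a source beyond $s$ affects the somatic side only through the voltage at $s$. ∎

### Replacing each axon by a few random contacts

Let $Z=N^{c_0}$ and $\Lambda=\ln Z$, where $c_0$ is a large absolute constant. A quantity is *negligible* if it is at most $CN^CZ^{-1/2}$, with $C$ independent of $c_0$. Since $N\ge4/\gamma$, we can choose $c_0$ to make all the negligible quantities below smaller than any fixed multiple of $\gamma^2$.

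For a measure $\mu$ on a section $[0,r]$, define

$$\Phi(t)=\int(t-s)_+\,d\mu(s),\qquad\psi(t)=1+\int(t-s)_+\,\psi(s)\,d\mu(s).$$

**Lemma 2.** At the cost of a negligible change in every $v(x)$, we may assume the following.

1. On each section, all leak and all synapses lie at multiples of $1/Z$ from the proximal end. The new leak depends only on the morphology and $Z$.
2. Every atom of every $\mu_{ib}$ has conductance at least $Z^{-2}$, and there are at most $NZ$ atoms in all.
3. For every $\mu_{ib}$, the associated function $\psi$ is at most $Z$ at every atom.

**Proof.** Move all conductance proximally to the nearest grid point. By Lemma 1, the integrand in (2) has Lipschitz constant $O(N)$, and the total conductance is at most $N$. The error is therefore $O(N^2/Z)$. At most $n(RZ+B)\le NZ$ atoms remain. Deleting those smaller than $Z^{-2}$ costs another $O(N^2/Z)$.

Now take $\mu=\mu_{ib}$. If $\psi(r)>Z$, let $\psi(s)=Z$ and delete the atoms of $\mu$ beyond $s$. Suppose $x_i=1$ and put $u=G_g(s,\cdot)$. For $t<s$, the current flowing towards the soma satisfies $u'(t)\ge\int_{[0,t]}u\,d\mu$. Induction over the atoms gives $u(s)\ge u(0)\psi(s)$, so $G(o,s)/G(s,s)\le1/Z$. By Lemma 1(d,e), the deletion changes the somatic voltage by at most $|\tilde V(s)-V(s)|/Z\le2/Z$. There are at most $nB$ deletions. ∎

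From now on the neuron has this form, so it is a finite resistor network.

**Lemma 3.** Let $\mu=\mu_{ib}$ and $0<\delta\le1$. The atoms of $\mu$ can be split into at most $C\Lambda/\delta$ *cells* of consecutive atoms, each satisfying $\mu(I)|I|\le1$, where $|I|$ is the diameter of the cell $I$. There is a random measure $\tilde\mu$, called a *rounding*, with these properties:

1. $\mathbb E\tilde\mu=\mu$, and different cells are rounded independently.
2. On each cell, $\tilde\mu$ has mass $\mu(I)$ and is supported on at most two of the original atoms.
3. For every outcome and every continuous, non-negative, non-increasing convex function $f$ on the section,

$$\Big|\int f\,d(\tilde\mu-\mu)\Big|\le\delta^2\int f\,d\mu.\tag{3}$$

**Proof.** Let $\psi'(t)=\int_{[0,t]}\psi\,d\mu$. Make the first atom a cell by itself. At all later atoms, $\psi-1\in[Z^{-3},Z]$ and $\psi'\in[Z^{-2},Z^2]$. Group these atoms according to the integer parts of $\log_{1+\delta}(\psi-1)$ and $\log_{1+\delta}\psi'$. Both are non-decreasing, so there are at most $C\Lambda/\delta$ groups.

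Split each group into two cells: its first atom $a$, and the remainder $I$, with last atom $e$. Then

$$\mu(I)\psi(a)\le\psi'(e)-\psi'(a)\le\delta\psi'(a),\qquad|I|\psi'(a)\le\psi(e)-\psi(a)\le\delta(\psi(a)-1).$$

Multiplying these, and using $\psi(a)-1\le\psi(a)\Phi(a)$, gives

$$\mu(I)|I|\le\delta^2\min(1,\Phi(a)).$$

The non-negative measures on a cell with the same mass and barycentre as $\mu$ form a polytope whose vertices have at most two atoms. Write the restriction of $\mu$ as a convex combination of these vertices, and sample one accordingly.

Since mass and barycentre are preserved, $\int(t-s)_+\,d(\tilde\mu-\mu)(s)$ receives a contribution only from a cell with atoms on both sides of $t$. There is at most one such cell, and it contributes at most $\mu(I)|I|\le\delta^2\Phi(t)$ in absolute value. This proves (3) for $f(s)=(t-s)_+$. Every admissible $f$ is a non-negative mixture of these functions and the constant 1. ∎

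Inequality (3) also holds for averages of roundings. The integrand in (2) need not be convex, and the next lemma deals with this.

**Lemma 4.** Let $p$ and $V$ belong to any one configuration of active synapses, and let $|E|\le1$. If $\tilde\mu$ is an average of roundings of $\mu=\mu_{ib}$, then

$$\Big|\int p\,(E-V)\,d(\tilde\mu-\mu)\Big|\le C\Lambda\delta^2\int p\,d\mu+CW/Z.$$

**Proof.** Green's identity on the subtree beyond $s$ gives

$$|pV'-p'V|(s)=\Big|\int_{\text{beyond }s}p\,dj\Big|\le\int_{\text{beyond }s}p\,d(\lambda+g)=|p'(s)|.$$

Thus $|pV'|\le2|p'|$. Equation (1) also gives $|pV''|\le2p''$ as measures. For $f=p(E-V)$ it follows that

$$|f|\le2p,\qquad|f'|\le4|p'|,\qquad|f''|\le4p''+4p'^2/p.$$

If $p<1/Z$ on the whole section, the claim follows from the first bound. Otherwise, on the initial interval where $p\ge1/Z$, set $\rho=4p\ln(Zp)+2p$. Then

$$\rho'=p'\,(4\ln(Zp)+6),\qquad\rho''=p''\,(4\ln(Zp)+6)+4p'^2/p.$$

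Hence $\rho$ and $\rho+f$ are both non-negative, non-increasing and convex on that interval. Extend them as constants to the rest of the section. The extensions keep these properties and are at most $C\Lambda p+4/Z$. Their difference is within $4/Z$ of $f$. Apply (3) to each. ∎

### Fluctuations and bias of the rounded neuron

We round an axon more finely on the sections where it has more influence. Put

$$\pi_{ib}=\int p_{\mu_i/2}\,d\mu_{ib},\qquad\delta_{ib}=\min\big(1,(\eta^2/\pi_{ib})^{1/4}\big),\qquad\eta=c_2\gamma/\Lambda,$$

where $c_2$ is a small absolute constant. Lemma 1(a) gives $\sum_b\pi_{ib}\le2$. If $B\le\gamma^{-2}$, Hölder's inequality bounds the total number of cells by

$$C\Lambda\sum_{i,b}\big(1+\eta^{-1/2}\pi_{ib}^{1/4}\big)\le C\Lambda n\big(B+\eta^{-1/2}B^{3/4}\big)\le C\Lambda^{3/2}nM.\tag{4}$$

Round all the $\mu_{ib}$ independently, and repeat this experiment independently. Let $v_J(x)$ be the somatic voltage when each $\mu_{ib}$ is replaced by the average of its first $J$ roundings. The roundings do not depend on the pattern.

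Fix a pattern $x$, with conductance $g$. In this subsection, "cell" means a cell of an active axon. For a cell $I$, we write $\mu_I$ for its conductance measure, $\mu(I)$ for the mass of that measure, $\tilde\mu_I$ for one rounding, and $E_I$ for its reversal potential.

Let $\mathcal L$ be the Laplacian of the axial resistances, and run the Markov chain with generator $-\mathcal L$ from $o$. We have $G_g=\int_0^\infty e^{-t(\mathcal L+\lambda+g)}dt$. The Feynman–Kac formula therefore gives, for each node $s$,

$$p_g(s)=\int e^{-\langle g,\ell\rangle}\,dQ_s(\ell).\tag{5}$$

Here $\ell\ge0$ is the vector of occupation times of a path ending at $s$. The positive measure $Q_s$ includes the leak factor, does not depend on $g$, and has mass $p_0(s)\le R+1$. Formula (5) also holds for signed $g$ whenever $\mathcal L+\lambda+g$ is positive definite.

Set $H=8\Lambda$. Call $\ell$ *good* if $\mu(I)\ell(w)\le H$ for every cell $I$ and every $w\in I$, and *bad* otherwise.

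**Lemma 5.** Let $\tilde g$ be obtained from $g$ by redistributing conductance within each cell. Then the bad vectors make a negligible contribution to $p_{\tilde g}(s)$ in (5).

**Proof.** Fix $w\in I$ and put $a=\mu(I)/4$. Lemmas 1(b) and 3 give $G_{\tilde g}(w,w)\le2/\mu(I)$, so $aG_{\tilde g}(w,w)\le1/2$. Subtracting the conductance $a$ at $w$ therefore preserves positive definiteness. By the Sherman–Morrison formula,

$$\int e^{a\ell(w)-\langle\tilde g,\ell\rangle}dQ_s=p_{\tilde g}(s)+\frac{a\,G_{\tilde g}(o,w)G_{\tilde g}(w,s)}{1-aG_{\tilde g}(w,w)}\le2(R+1).$$

Vectors with $\mu(I)\ell(w)>H$ thus contribute at most $2(R+1)Z^{-2}$. There are at most $NZ$ pairs $(I,w)$. ∎

For good $\ell$, the variables $Y_I=\langle\tilde\mu_I,\ell\rangle$ are independent and lie in $[0,H]$. We shall use the following estimate. If $0\le Y\le2H$ and $t$ is complex with $|t|\le1/(20H)$, then

$$\big|\log\mathbb Ee^{-tY}+t\,\mathbb EY\big|\le\tfrac12|t|\,\mathbb EY.\tag{6}$$

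Indeed, $z=1-\mathbb Ee^{-tY}$ satisfies $|z-t\mathbb EY|\le0.1|t|\mathbb EY$ and $|z|\le0.11$, and $|\log(1-z)+z|\le|z|^2$.

**Lemma 6.** If $J\ge20H$, the standard deviation of $v_J(x)$ is at most $\gamma/100$.

**Proof.** By the Efron–Stein inequality [25], $\mathrm{Var}\,v_J\le\frac12\sum\mathbb E\Delta_{ib}^2$. The sum is over active axons $i$ and all sections $b$, and $\Delta_{ib}$ is the change in $v_J$ when the $J$ roundings of $\mu_{ib}$ are resampled.

Interpolate linearly between the old average $\mu'$ and the new average $\mu''$. Let $g_\theta$, $p_\theta$ and $V_\theta$ describe the neuron at $\theta\in[0,1]$. By (2),

$$\frac{d}{d\theta}V_\theta(o)=\int p_\theta(E_i-V_\theta)\,d(\mu''-\mu').$$

Lemma 4 then gives

$$|\Delta_{ib}|\le C\Lambda\delta_{ib}^2\int_0^1\!\!\int p_\theta\,d\mu_{ib}\,d\theta+CW/Z.$$

The conductance $g_\theta$ has mean $g$ and is a sum of independent cell roundings, each weighted by at most $1/J$. For good $\ell$ and $\ell'$, (6) therefore yields

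$$\mathbb Ee^{-\langle g_\theta,\ell+\ell'\rangle}\le e^{-\langle g,\ell+\ell'\rangle/2}.$$

Integrate this against $Q_s\times Q_s$ and use Lemma 5. The root mean square of $p_\theta(s)$ is then at most $p_{g/2}(s)$ plus a negligible term. By Minkowski's inequality, that of $\Delta_{ib}$ is at most $C\Lambda\delta_{ib}^2\omega_{ib}$ plus a negligible term, where $\omega_{ib}=\int p_{g/2}\,d\mu_{ib}$.

For an active axon we have $g\ge\mu_i$, so $\omega_{ib}\le\pi_{ib}$. Also $\sum\omega_{ib}\le2$ by Lemma 1(a). Up to a negligible term,

$$\mathrm{Var}\,v_J\le C\Lambda^2\sum\delta_{ib}^4\pi_{ib}\,\omega_{ib}\le C\Lambda^2\eta^2=Cc_2^2\gamma^2.$$

Choose $c_2$ small enough. ∎

Voltage is non-linear in conductance, so $v_J$ is a biased estimate of $v$. We remove the bias by extrapolating to $J=\infty$.

**Lemma 7.** Let $d=\lceil2\Lambda\rceil$ and $J_0=100d^2$. There are coefficients $a_J$, for $J_0\le J\le J_0^2$, depending only on $d$, such that $\sum|a_J|\le2$ and $|\sum a_J\mathbb Ev_J(x)-v(x)|$ is negligible.

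**Proof.** For good $\ell$, put $\varphi_I(t)=\mathbb Ee^{-tY_I}$. Define

$$\Psi(t)=\sum_IE_I\sum_{s\in I}\int_{\text{good}}\frac{\mathbb E[\tilde\mu_I(s)e^{-tY_I}]}{\varphi_I(t)}\exp\Big(\frac1t\sum_{I'}\log\varphi_{I'}(t)\Big)\,dQ_s(\ell).$$

Insert (5) into $v=\int p\,dj$ and take expectations over the independent roundings. The good vectors contribute exactly $\Psi(1/J)$ to $\mathbb Ev_J$. They contribute $\Psi(0)$, defined by continuity, to $v$. By Lemma 5, the remaining contributions are negligible.

By (6), $\Psi$ is analytic on the disc $|t|\le1/(20H)$. On this disc the exponential factor has modulus at most 1, and the fraction has modulus at most $2\mu_I(s)$. Hence $|\Psi|\le2nW(R+1)\le2N$. Since $1/J_0\le1/(40H)$, Cauchy's estimates show that the Taylor polynomial of degree $d$ approximates $\Psi$ on $[0,1/J_0]$ within $2N2^{-d}\le2N/Z$.

It remains to find coefficients with $\sum|a_J|\le2$ and $q(0)=\sum a_Jq(1/J)$ for every real polynomial $q$ of degree at most $d$. On $[0,1/J_0]$, Markov's polynomial inequality gives $\|q'\|_\infty\le2d^2J_0\|q\|_\infty$. Every point of this interval is within $J_0^{-2}$ of one of the points $1/J$. Therefore

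$$|q(0)|\le\|q\|_\infty\le2\max_J|q(1/J)|.$$

The Hahn–Banach theorem now supplies the coefficients. ∎

### A short description of any passive neuron

**Lemma 8.** Fix the morphology, the reversal potentials, $W$ and $\gamma$. There is a decoder such that every choice of synapses has a random description of $O(nM\ln^7N)$ bits with the following property. For each $x$, the decoded value is within $\gamma/2$ of $v(x)$ with probability at least $9/10$.

**Proof.** First apply Lemma 2.

Suppose $B\le\gamma^{-2}$. Record $J_0^2=O(\Lambda^4)$ independent roundings. By (4), each has $O(\Lambda^{3/2}nM)$ contacts. For each contact, record its axon, its position and its conductance rounded down to a multiple of $Z^{-2}$. This takes $O(\Lambda)$ bits per contact, and by (2) it changes each $v_J$ negligibly. The decoder returns $\sum a_Jv_J(x)$. By Lemmas 6 and 7, this estimate has negligible bias and standard deviation at most $\gamma/50$, up to the negligible recording error. Chebyshev's inequality gives the claim.

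Suppose $B>\gamma^{-2}$, so that $M=\gamma^{-2}$. Run the Markov chain indefinitely. Give each axon a clock that rings when $\langle\mu_i,\ell\rangle$ reaches an independent exponential level of mean 1, and do the same for the leak. Among the leak and the active axons, active axon $i$ rings first with probability $\int p_g\,d\mu_i$. Thus $v(x)$ is the expected reversal potential of the first of these clocks to ring.

The order in which all $n+1$ clocks ring does not depend on $x$. Record $\lceil160\gamma^{-2}\rceil$ independent orders, using $O(n\ln N)$ bits for each, and return the empirical mean. Chebyshev's inequality again gives the claim. ∎

### Storing a table of feature pairs in a stellate neuron

Clamp the soma at voltage $1/2$ and consider one dendrite, with excitatory conductance $g$. Let $A(g)=V'(0)$ be the current it delivers to the soma. Put $q_g=1-V$. In this subsection, $p_g$ is the solution of $p''=(1+g)p$ with $p(0)=1$ and $p'(L)=0$. Both functions take values in $[0,1]$, and Green's identity gives

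$$A(\tilde g)-A(g)=\int p_{\tilde g}\,q_g\,d(\tilde g-g).\tag{7}$$

Set

$$w_0=\frac{\tanh L}{4},\qquad\kappa=\frac{w_0}{144},\qquad\zeta=\frac{w_0}{12(1+2(L+1)^2)},\qquad h=\frac{\zeta}{3m},$$

and let $s_l=(3l-1)h$ for $l=1,\dots,m$.

For $t\in[-1,1]^m$, a *data axon* has conductances $\frac\kappa m(2+t_l,\;2-2t_l,\;2+t_l)$ at the points $s_l-h,\ s_l,\ s_l+h$. Its total conductance is $6\kappa$. Let $A_l(t)$ be the current when this axon is active together with a *probe* synapse of conductance $w_0$ at $s_l$. An empty dendrite delivers the current $-2w_0$, so (7) gives $-2w_0\le A_l(t)\le0$.

**Lemma 9.** The image of the map $t\mapsto(A_l(t)-A_l(0))_{l\le m}$ contains the cube $[-\beta,\beta]^m$, where $\beta=\kappa\zeta w_0/(18m^2)$.

**Proof.** Fix $l$. Let $g_t$ be the total conductance, including the probe, and put $f=pq$ with $p=p_{g_t}$ and $q=q_{g_0}$. By (7),

$$A_l(t)-A_l(0)=\frac\kappa m\sum_kt_k\big(f(s_k-h)-2f(s_k)+f(s_k+h)\big)=\frac\kappa m\sum_kt_k\int(h-|s-s_k|)_+\,f''(ds).$$

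Both $|p'|$ and $|q'|$ are at most $L+1$. On $[0,\zeta]$ we therefore have $p\ge3/4$ and $q\ge1/4$, so $f\ge1/6$. The cable equations give

$$f''=f\,(g_t+g_0)+(2f-p+2p'q')\,ds.$$

Thus, on $[0,\zeta]$, the measure $f''$ is an atom of mass $2w_0f(s_l)\ge w_0/3$ at $s_l$, plus a remainder of total variation at most $12\kappa+(1+2(L+1)^2)\zeta=w_0/6$.

The tent functions have height $h$ and disjoint supports. Hence $A_l(t)-A_l(0)$ is at least $\kappa hw_0/(6m)=\beta$ when $t_l=1$, and at most $-\beta$ when $t_l=-1$.

The Poincaré–Miranda theorem [26] states that a continuous map from $[-1,1]^m$ to $\mathbb R^m$ has a zero if each coordinate $l$ is non-negative on the face $t_l=1$ and non-positive on the face $t_l=-1$. Apply it after subtracting any target in $[-\beta,\beta]^m$. ∎

The next lemma is a standard fact of Kashin's type [19].

**Lemma 10.** There is an absolute $c>0$ such that, for every $D\ge1$, some $k\times D$ sign matrix $\Xi$ with $cD\le k\le D$ satisfies

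$$\Xi[-1,1]^D\supseteq\tfrac{\sqrt D}{4}[-1,1]^k.$$

**Proof.** For bounded $D$, one row of ones suffices. For large $D$, choose the signs at random. For a fixed unit vector $z$, the norm $\|\Xi^{\mathsf T}z\|_1$ is a sum of $D$ independent, uniformly sub-Gaussian variables with means in $[1/\sqrt3,1]$. It lies in $[D/2,2D]$ except with probability $2e^{-c'D}$.

For $k=\lceil cD\rceil$ with $c$ small, some choice of signs achieves this on a whole $1/10$-net of the sphere, since such a net needs at most $21^k$ points. Then $\|\Xi^{\mathsf T}z\|_1\ge(1/2-2/9)D>D/4$ for all unit vectors $z$. This norm is the support function of $\Xi[-1,1]^D$. That set therefore contains the ball of radius $D/4$, and hence the stated cube. ∎

**Lemma 11.** Let $n\ge2$, $W\ge2$, $1\le D\le B$, and let $m\ge2$ be even. A stellate neuron with excitatory axons realizes every labelling of some set of at least $c'n\min(n,Dm)$ patterns in $X_2$, with threshold $1/2$ and margin $c_1/(m^2\sqrt D)$. Here $c'>0$ is absolute, and $c_1>0$ depends only on $L$ and $\sigma_0$.

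**Proof.** Form $D$ groups of $\lfloor B/D\rfloor$ dendrites, and leave the other dendrites empty. Take $\Xi$ from Lemma 10.

Probe axons are indexed by pairs $(l,a)$, with $l\le m/2$ and $a\le k$. Probe $(l,a)$ makes a synapse of conductance $w_0$ on every dendrite of group $b$. This synapse lies at $s_{2l}$ if $\Xi_{ab}=1$, and at $s_{2l-1}$ otherwise. We use $\min(\lfloor n/2\rfloor,km/2)$ probes and $\lfloor n/2\rfloor$ data axons. Each data axon contacts every dendrite in the groups. The patterns are all pairs of one probe and one data axon.

Give each probe a somatic synapse as well, chosen so that the net current into the clamped soma is zero when all data parameters $t$ vanish. Each dendrite delivers a current in $[-2w_0,0]$, so the required conductance lies in $[\sigma,\sigma+4w_0B]$. Every axon then has total conductance at most $2(\sigma+BL)$, as $W\ge2$ allows.

Fix a data axon and an index $l$. Let $z\in\{-1,1\}^k$ list the desired labels of its pairs with the probes $(l,a)$, with arbitrary entries for unused probes. Choose $y\in[-1,1]^D$ with $\Xi y=\sqrt D\,z/4$. On each dendrite of group $b$, use Lemma 9 to shift the currents $A_{2l}$ and $A_{2l-1}$ by $\beta y_b$ and $-\beta y_b$. This can be done for all $l$ at once, and separately for each data axon.

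With probe $(l,a)$ active, the net current into the clamped soma is now

$$\lfloor B/D\rfloor\,\beta\,(\Xi y)_a=\lfloor B/D\rfloor\,\beta\sqrt D\,z_a/4.$$

When the clamp is released, $v-1/2$ equals this current divided by the input conductance, which is at most $3(\sigma_0+L)B$. So $v-1/2$ has the sign of $z_a$, and its magnitude is at least $\beta/(24(\sigma_0+L)\sqrt D)$. ∎

### Evaluating formulas along one cable

Write $e_{kl}$ for the $3\times3$ matrix units. Along a uniform cable, a synapse-free length $s$ and an excitatory conductance $g$ act on $(V,V',1)^{\mathsf T}$ by

$$P(s)=\begin{pmatrix}\cosh s&\sinh s&0\\\sinh s&\cosh s&0\\0&0&1\end{pmatrix}\qquad\text{and}\qquad\mathrm{Id}+g(e_{21}-e_{23}).$$

Both belong to the five-dimensional Lie group $\Gamma$ of matrices with determinant 1 and last row $(0,0,1)$.

A *program of length $m$* is a sequence $h_1,\dots,h_m\in\Gamma$ in which each matrix depends on $\varepsilon$ and on at most one input bit, and tends to $\mathrm{Id}$ as $\varepsilon\to0$. Its *product* is $h_m\cdots h_1$.

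**Lemma 12.** For each $m$, there are $5m$ sites and an arbitrarily weak background conductance on them, with transfer matrix $U$, such that the following holds. For every program of length $m$ and all small $\varepsilon$, some excitatory synapses at these sites give the cable the transfer matrix $Uh_m\cdots h_1$ for all $x\in X_K$. The active conductances tend to the background as $\varepsilon\to0$.

**Proof.** Divide the cable into $m$ equal segments. Give each segment five distinct interior sites, at the same relative positions $s_1,\dots,s_5$. Let $T(g)\in\Gamma$ be the transfer matrix of a segment with conductances $g\in\mathbb R^5$. Then

$$T(0)^{-1}\frac{\partial T}{\partial g_k}(0)=P(-s_k)(e_{21}-e_{23})P(s_k)=\begin{pmatrix}-\sinh s_k\\\cosh s_k\\0\end{pmatrix}\begin{pmatrix}\cosh s_k&\sinh s_k&-1\end{pmatrix}.$$

As functions of position, the entries of this matrix span $e^{-2s},e^{-s},1,e^s,e^{2s}$. By the Vandermonde determinant, the five derivatives are linearly independent. So $T$ is a local diffeomorphism onto an open subset of $\Gamma$ near any sufficiently small vector $g^*$ with positive entries. Put $T_*=T(g^*)$ and $U=T_*^m$.

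Suppose that $h_l$ depends on $x_i$. For small $\varepsilon$, choose $g^0$ and $g^1$ near $g^*$ so that

$$T(g^{x_i})=T_*^{\,l}\,h_l\,T_*^{-(l-1)}.$$

On segment $l$, give every axon the conductances $g^0/K$, and add $g^1-g^0$ to those of axon $i$. All these conductances are positive for small $\varepsilon$. On $X_K$, the active conductances sum to $g^{x_i}$. The product of the segment matrices telescopes to $Uh_m\cdots h_1$. ∎

**Lemma 13.** Let $\mathcal S$ be the set of real multiples of $e_{12}$, $e_{21}$, $e_{13}$, $e_{23}$ and $e_0=e_{11}-e_{22}$. For every $X\in\mathcal S$ and every formula $F$ of depth at most $d$, some program of length $4^d$ has product $\mathrm{Id}+\varepsilon F(x)X+o(\varepsilon)$.

**Proof.** Every element of $\mathcal S$ is a Lie bracket of two elements of $\mathcal S$, because

$$[e_{12},e_{21}]=e_0,\quad[e_0,e_{12}]=2e_{12},\quad[e_0,e_{21}]=-2e_{21},\quad[e_0,e_{13}]=e_{13},\quad[e_0,e_{23}]=-e_{23}.$$

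We use induction on $d$, padding with identity matrices when necessary. For a leaf, take $\exp(\varepsilon F(x)X)$. For a sum, concatenate the two programs.

For $F=F_1F_2$, write $X=[X_1,X_2]$. Replacing $\varepsilon$ by $\sqrt\varepsilon$ in the induction hypothesis gives programs with products

$$a=\mathrm{Id}+\sqrt\varepsilon F_1X_1+o(\sqrt\varepsilon),\qquad b=\mathrm{Id}+\sqrt\varepsilon F_2X_2+o(\sqrt\varepsilon).$$

Reversing a program and inverting each matrix gives a program for the exact inverse. Concatenating four programs then yields

$$aba^{-1}b^{-1}=\mathrm{Id}+[a-\mathrm{Id},\,b-\mathrm{Id}]\,a^{-1}b^{-1}=\mathrm{Id}+\varepsilon F_1F_2X+o(\varepsilon).\qquad∎$$

**Lemma 14.** For each neuron in Proposition 4, there is an arithmetic formula that is positive when the neuron fires and negative otherwise. Its depth is $O(\log(B+S+1))$ in case 1 and $O(\log(n+m))$ in case 2.

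**Proof.** There are finitely many patterns, so we can lower the somatic threshold slightly to remove ties.

In case 1, represent a subtree by a triple $(a,c,e)$ with $a>0$, meaning that it delivers the current $(e-cV)/a$ when its root is held at voltage $V$. The rules are as follows.

- A synapse of conductance $w$ from axon $i$ has the triple $(1,wx_i,wE_ix_i)$, and a leak $w$ has the triple $(1,w,0)$.
- Joining two subtrees gives $(aa',\;ac'+a'c,\;ae'+a'e)$.
- A series resistance $r$ gives $(a+rc,\,c,\,e)$.

A synapse-free piece of cable is equivalent to one series resistance with a leak at each end. At the soma $v=e/c$ with $c>0$, so $F=e-\Theta c$ has the required sign.

These rules are multilinear. Hence $F$ is the contraction of a tree of $O(B+S)$ tensors, each with at most three indices, and each index takes three values. Some edge of this tree leaves at most three quarters of the tensors on either side. Summing over the index of that edge gives $F=\sum_{\alpha=1}^3F_\alpha F'_\alpha$, where each factor is a smaller contraction of the same kind. Recursion gives logarithmic depth, as in Brent's method [27].

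In case 2, a threshold function of $n$ bits has integer weights of $O(n\log n)$ bits [28]. Iterated addition and comparison have Boolean formulas of logarithmic depth [29]. The indicator $\chi$ that a sub-unit's input $w\cdot x$ reaches its threshold $\theta$ therefore has an arithmetic formula of depth $O(\log(n+1))$. A spiking sub-unit of height $h$ outputs $h\chi$, and a saturating one outputs $h\chi+(h/\theta)(w\cdot x)(1-\chi)$. Add the $m$ outputs in a balanced tree and subtract the somatic threshold. ∎
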